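\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tP}{\tilde{\mathcal{P}}}
\newcommand{\FA}{\mathcal{F}_{\A}^{(n)}(R_{\A})}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MEq}[1]{\stackrel{\mathrm{(#1)}}{=}}
\newcommand{\MLeq}[1]{\stackrel{\mathrm{(#1)}}{\leq}}

\begin{document}

\title{A Short Proof of Information Theoretic Security for Two Encrypted
Sources under Code-Independent Side-Channel Attacks}
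\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Santoso and Oohama studied the broadcasting of two memoryless sources
encrypted with correlated keys, when an adversary stores a rate-limited
description of a noisy observation of the keys. They gave exponential bounds
on the decoding errors and the information leakage of affine post-encryption
encoders. We give a short, self-contained proof of these bounds, with smaller
prefactors and a secrecy exponent that is at least as large. One change of
measure and the chain rule replace the appeal to the strong converse for
one-helper source coding. As in the original proof, the adversary's encoder
is fixed before the code is selected. We show that this order is necessary:
there need not exist a deterministic code that meets the bounds against all
adversaries at once.
\end{abstract}

\section{Introduction}

Two sources are encrypted by additive ciphers and sent to two receivers over
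public channels. The keys may be correlated, and an adversary obtains
rate-limited information about them through a side channel. Santoso and
Oohama \cite{SO} proposed to compress each ciphertext by an affine map. Their
main theorem \cite[Theorem 1]{SO} gives explicit exponents for the decoding
errors and for the information leakage. Its proof has eleven lemmas and two
propositions. The hardest step, the single-letter form of the secrecy
exponent, is referred to Oohama's strong converse for one-helper source
coding \cite{Oh}.

We prove the same bounds from three short lemmas and one proposition. The
tools are the inequalities of Jensen and Markov, the counting of types, and
the chain rule. No coding theorem or strong converse is assumed.

The order of quantifiers needs a correction. As printed, the theorem asserts
that one deterministic code works against every adversary. The proof in
\cite{SO}, however, selects the code after fixing the adversary's encoder,
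and Example~\ref{ex:order} shows that the printed assertion is false. We
prove the theorem in the order that the original argument supports. We also
prove it in the printed order for a public random code, drawn independently
of the adversary's encoder. Both versions cover all the rates, distributions
and block lengths of \cite{SO}, with no loss in any exponent or constant.

\section{Problem Formulation}

\subsection{Preliminaries}

\noindent\textit{Sources and Keys:}
Let $\cX_1,\cX_2$ be finite fields and $\cZ$ a finite set. The source pair
$(X_1^n,X_2^n)$ consists of $n$ independent draws from a distribution
$p_{X_1X_2}$ on $\cX_1\times\cX_2$. Independently of it, the side-channel
output and the keys $(Z^n,K_1^n,K_2^n)$ consist of $n$ independent draws from
a distribution $p_{ZK_1K_2}$ on $\cZ\times\cX_1\times\cX_2$. We discard the
symbols of $\cZ$ that have probability zero. Each key is uniform in
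\cite{SO}, but we do not need this.

\noindent\textit{Notation:}
Logarithms are natural, $[a]^+:=\max\{a,0\}$, and $\bar a:=1-a$. Field
addition and subtraction are written $\oplus$ and $\ominus$. An expectation
$\E_q$ is a sum over the support of $q$, and $\bE$ is an average over codes.
Given coding rates $R_1,R_2>0$, the index $3$ refers to the pair:
\[
R_3:=R_1+R_2,\qquad K_3:=(K_1,K_2),\qquad \cX_3:=\cX_1\times\cX_2.
\]

\subsection{Basic System Description}

The system operates as follows, for $i=1,2$.
\begin{enumerate}
\item \emph{Encoding:} Source node $i$ compresses its ciphertext by a map
$\varphi_i:\cX_i^n\to\cX_i^{m_i}$ and publishes
$\widetilde C_i:=\varphi_i(X_i^n\oplus K_i^n)$.
\item \emph{Decoding:} Sink node $i$ knows $K_i^n$ and outputs
$\widehat X_i^n:=\Psi_i(\widetilde C_i,K_i^n)$.
\item \emph{Side-Channel Attack:} The adversary $\A$ sees
$\widetilde C_1,\widetilde C_2$ and $M:=\varphi_{\A}(Z^n)$. Its encoder
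$\varphi_{\A}$ belongs to the class $\FA$ of maps on $\cZ^n$ that take at
most $\e^{nR_{\A}}$ values.
\end{enumerate}
Reliability and security are measured by
\[
p_{\e,i}:=\Pr[\widehat X_i^n\neq X_i^n],\qquad
\Delta^{(n)}:=I(X_1^n,X_2^n;\widetilde C_1,\widetilde C_2,M).
\]

\section{Proposed Idea: Linear Encoders and One Change of Measure}
\label{sec:idea}

We use the encoders of \cite{SO} with zero offset. For $i=1,2$, put
$m_i:=\lfloor nR_i/\log|\cX_i|\rfloor$ and $N_i:=|\cX_i|^{m_i}$. Then
\begin{equation}
|\cX_i|^{-1}\e^{nR_i}\leq N_i\leq \e^{nR_i},
\label{eq:rate}
\end{equation}
so the rate constraint $(m_i/n)\log|\cX_i|\leq R_i$ holds. An $n\times m_i$
matrix $A_i$ over $\cX_i$ defines the encoder $\varphi_i(x):=xA_i$. Sink $i$
computes $\widetilde C_i\ominus K_i^nA_i=X_i^nA_i$ and applies the minimum
entropy decoder $\psi_i$. This decoder returns a preimage of least empirical
entropy, with ties broken by a fixed rule. A code is therefore a pair
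$(A_1,A_2)$.

For random matrices, the leakage is controlled by the three numbers
\begin{equation}
\Theta_i:=\E\Bigl[\min\bigl\{1,\ \e^{nR_i}p_{K_i^n|M}(K_i^n|M)\bigr\}\Bigr],
\qquad i=1,2,3.
\label{eq:Theta}
\end{equation}
The idea is to regard $\Theta_i$ as a normalizing constant. We reweight the
law of $(Z^n,K_i^n)$ by the integrand in \eqref{eq:Theta}. The chain rule
under the new law then bounds $\Theta_i$ directly.

\section{Main Results}

We first recall the exponents of \cite{SO}. The reliability exponent is
\[
E(R_i|p_{X_i}):=\min_{P}\bigl\{[R_i-H(P)]^++D(P\|p_{X_i})\bigr\},
\]
where $P$ ranges over the distributions on $\cX_i$.

For secrecy, let $(K,R)$ be one of the pairs $(K_i,R_i)$, $i=1,2,3$. Define
two sets of distributions of $(U,Z,K)$ by
\[
\cQ:=\{q=q_{UZ}\,p_{K|Z}:|\cU|\leq|\cZ|\},\qquad
\tP:=\{q\in\cQ:q_Z=p_Z\}.
\]
For $(\mu,\alpha)\in[0,1]^2$, put
\begin{align*}
\tilde\omega_q&:=\mu\log\frac{q_{Z|U}(Z|U)}{p_Z(Z)}
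 +\bar\mu\log\frac{1}{q_{K|U}(K|U)},
&\omega_q&:=\bar\alpha\log\frac{q_Z(Z)}{p_Z(Z)}+\alpha\tilde\omega_q,\\
\tilde\Omega^{(\mu,\alpha)}&:=\inf_{q\in\tP}
 \bigl\{-\log\E_q[\e^{-\alpha\tilde\omega_q}]\bigr\},
&\Omega^{(\mu,\alpha)}&:=\inf_{q\in\cQ}
 \bigl\{-\log\E_q[\e^{-\omega_q}]\bigr\}.
\end{align*}
The secrecy exponent $F$ of \cite{SO} and the exponent $G$ that our proof
yields are
\begin{align*}
F(R_{\A},R|p_{ZK})&:=\sup_{(\mu,\alpha)\in[0,1]^2}
\frac{\Omega^{(\mu,\alpha)}-\alpha(\mu R_{\A}+\bar\mu R)}{2+\alpha\bar\mu},\\
G(R_{\A},R|p_{ZK})&:=\sup_{(\mu,\alpha)\in[0,1]^2}
\frac{\tilde\Omega^{(\mu,\alpha)}-\alpha(\mu R_{\A}+\bar\mu R)}{1+\alpha}.
\end{align*}
Write $F_{\min}:=\min_{i=1,2,3}F(R_{\A},R_i|p_{ZK_i})$, and define $G_{\min}$
in the same way.

\begin{remark}
The set $\cQ$ above is that of \cite{Oh}. The set printed in \cite{SO} lies
between $\tP$ and $\cQ$. (We read the bound $|\cU|\leq|\cX|$ printed there as
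$|\cU|\leq|\cZ|$, in agreement with Properties 2 and 3 of that paper.) All
statements and proofs below remain valid for any set between $\tP$ and $\cQ$.
\end{remark}

\begin{property}\label{pr:basic}
\mbox{}
\begin{itemize}
\item[a)] $F(R_{\A},R|p_{ZK})\leq G(R_{\A},R|p_{ZK})$.
\item[b)] For every $q=q_{U|Z}\,p_{ZK}$ with $\cU$ finite, of any size, we
have $\tilde\Omega^{(\mu,\alpha)}\leq-\log\E_q[\e^{-\alpha\tilde\omega_q}]$.
\end{itemize}
\end{property}

\begin{IEEEproof}
a) On $\tP\subseteq\cQ$ we have $\omega_q=\alpha\tilde\omega_q$, so
$\Omega^{(\mu,\alpha)}\leq\tilde\Omega^{(\mu,\alpha)}$. Also
$1+\alpha\leq2+\alpha\bar\mu$. Negative numerators can be ignored, since
$\alpha=0$ gives $G\geq0$.

b) Hold $q_{ZK|U}$ fixed, which fixes the function $\tilde\omega_q$. Let
$q_U$ vary over the polytope of nonnegative solutions of the $|\cZ|$ equations
$\sum_uq_U(u)q_{Z|U}(z|u)=p_Z(z)$. The expectation is linear in $q_U$, so it
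is largest at a vertex. A vertex has at most $|\cZ|$ nonzero coordinates, and
thus gives a member of $\tP$.
\end{IEEEproof}

We can now state the theorem.

\begin{theorem}\label{th:main}
Let $R_1,R_2>0$ and $n\geq(R_1+R_2)^{-1}$. For $i=1,2$, there is a nonempty
set $\cG_i$ of $n\times m_i$ matrices, depending only on $(\cX_i,n,R_i)$,
such that the following hold.
\begin{itemize}
\item[a)] For every $A_i\in\cG_i$ and every $p_{X_i}$,
\[
p_{\e,i}\leq2|\cX_i|(n+1)^{2|\cX_i|}\,\e^{-nE(R_i|p_{X_i})}.
\]
\item[b)] Fix any $p_{ZK_1K_2}$, any $R_{\A}>0$ and any
$\varphi_{\A}\in\FA$. If $(A_1,A_2)$ is uniform on $\cG_1\times\cG_2$, then
\[
\bE\Bigl[\,\sup_{p_{X_1X_2}}\Delta^{(n)}\Bigr]
\leq12n(R_1+R_2)\,\e^{-nG_{\min}}.
\]
\end{itemize}
\end{theorem}

To compare with \cite{SO}, put
$\kappa_n:=1+(n+1)^{|\cX_1|}+(n+1)^{|\cX_2|}$. The bounds of
\cite[Theorem 1]{SO} are
\begin{align}
p_{\e,i}&\leq\e^{-n[E(R_i|p_{X_i})-\delta_{i,n}]},
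&\delta_{i,n}&:=\tfrac1n\log\bigl[\e(n+1)^{2|\cX_i|}\kappa_n\bigr],
\quad i=1,2,\label{eq:SOrel}\\
\Delta^{(n)}&\leq\e^{-n[F_{\min}-\delta_{3,n}]},
&\delta_{3,n}&:=\tfrac1n\log\bigl[15n(R_1+R_2)\kappa_n\bigr].
\label{eq:SOsec}
\end{align}

\begin{corollary}[The theorem of Santoso and Oohama]\label{cor:SO}
Fix $R_{\A},R_1,R_2>0$, $p_{ZK_1K_2}$ and $n\geq(R_1+R_2)^{-1}$.
\begin{itemize}
\item[a)] For each $\varphi_{\A}\in\FA$, some deterministic linear code of
rates at most $R_1,R_2$ satisfies \eqref{eq:SOrel} and \eqref{eq:SOsec} for
all $p_{X_1X_2}$.
\item[b)] Draw the code uniformly from $\cG_1\times\cG_2$, independently of
all other variables, and publish it. Then \eqref{eq:SOrel} holds for every
outcome and every source. For every $p_{X_1X_2}$ and every
$\varphi_{\A}\in\FA$ that does not depend on the outcome, the leakage
$I(X_1^n,X_2^n;\widetilde C_1,\widetilde C_2,M,A_1,A_2)$ obeys the bound
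\eqref{eq:SOsec}.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Apply Theorem~\ref{th:main}, noting that
$2|\cX_i|\leq2^{|\cX_i|}\leq\kappa_n$ and $F_{\min}\leq G_{\min}$. For a),
choose a code that is no worse than the average. In b), the code is
independent of the sources, so the leakage equals $\bE[\Delta^{(n)}]$.
\end{IEEEproof}

\smallskip
\noindent\underline{\it Relation to Earlier Work:}
Several ingredients of our proof are known. The reliability argument is
Csisz\'ar's \cite{Cs}. The use of Jensen's inequality for universal hashing
appears in Hayashi \cite{Ha}, and its form for two encoders in
\cite{Oh07,SO}. Watanabe and Oohama \cite{WO} linked privacy amplification
against bounded storage to the one-helper problem, and \cite{OS} treats the
side-channel problem for one cipher.

Proving converses by a change of measure is due to Gu and Effros \cite{GE}
and to Tyagi and Watanabe \cite{TyW}. The closest work is that of Takeuchi
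and Watanabe \cite{TaW}, who determine the exact strong converse exponent of
the one-helper problem by conditioning on correct decoding. Their auxiliary
variable and their three applications of the chain rule are the ones used in
Proposition~\ref{pro:Theta}. The reference distribution in
Lemma~\ref{lem:single} also appears in \cite{TyW,TaW}. To our recollection, a
revised version of \cite{TaW} includes an application to privacy
amplification as well.

We add two steps, and they account for the shortening.
\begin{itemize}
\item We reweight by the integrand of $\Theta_i$ itself. This removes the
reduction to tail events, and with it the slack parameters that must
otherwise be optimized.
\item Lemma~\ref{lem:single} bounds $\tilde\Omega^{(\mu,\alpha)}$ by
entropies that can be summed over time. This replaces the
information-spectrum bounds and the recursively tilted distributions of
\cite{Oh}. It also avoids the time sharing and the constrained exponent of
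\cite{TaW}, which would still have to be compared with $F$.
\end{itemize}

\smallskip
\noindent\underline{\it Range of Exponential Decay:}
We have $E(R_i|p_{X_i})>0$ when $R_i>H(X_i)$. The Appendix shows that
$G(R_{\A},R|p_{ZK})>0$ if, for some $\mu\in[0,1]$,
\begin{equation}
\mu R_{\A}+\bar\mu R<R^{(\mu)}:=
\min_{q\in\tP}\{\mu I_q(Z;U)+\bar\mu H_q(K|U)\}.
\label{eq:outside}
\end{equation}
This is the supporting-line form of the condition in \cite{SO} that
$(R_{\A},R)$ lie outside the one-helper rate region \cite{AK,Wy}.

\smallskip
\noindent\underline{\it Order of the Quantifiers:}
In \cite[Lemma 8]{SO} the code is selected by averaging a quantity that
involves one fixed $\varphi_{\A}$, and the conclusion is then stated for all
$\varphi_{\A}$. When $R_{\A}\geq\log|\cZ|$, the theorem does hold in that
form: apply Corollary~\ref{cor:SO}~a) to $M=Z^n$ and use data processing. In
general it does not. The obstacle is familiar from leakage-resilient
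cryptography: an adversary who knows the hash function can store one bit of
the hashed key.

\begin{example}\label{ex:order}
Let $K_1,K_2$ be independent uniform bits and $Z=(K_1,K_2)$. Let
$R_{\A}=R_1=R_2=\frac13\log2$, and let $X_1,X_2$ be independent bits, each
equal to $1$ with probability $0.01$. Then $E(R_1|p_{X_1})>0$ and
$F_{\min}>0.046$. However, if $n\geq3$, then for every deterministic code,
affine or not, with $p_{\e,1}+0.99^n\leq1/2$, some $\varphi_{\A}\in\FA$ gives
\begin{equation}
\Delta^{(n)}\geq0.99^n\log(4/3)\geq\e^{-0.011n}\log(4/3).
\label{eq:attack}
\end{equation}
Hence, for large $n$, no deterministic code satisfies both \eqref{eq:SOrel}
and \eqref{eq:SOsec} for all $\varphi_{\A}\in\FA$. These claims are verified
in the Appendix.
\end{example}

\section{Proofs of the Results}

This section contains the proof of Theorem~\ref{th:main}. It does not use the
Appendix.

\subsection{Types of Sequences}

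Let $i\in\{1,2\}$. For $x\in\cX_i^n$, let $P_x$ be its type, that is, its
empirical distribution, and put $H(x):=H(P_x)$. There are at most
$\tau_i:=(n+1)^{|\cX_i|}$ types. For any distribution $P$ on $\cX_i$,
\begin{equation}
P^n(x)=\e^{-n[H(x)+D(P_x\|P)]}.
\label{eq:type}
\end{equation}
Taking $P=P_x$ shows that $\e^{-nH(x)}$ sums to at most $1$ over the
sequences of any one type. Therefore
\begin{equation}
\sum_{x}\e^{-nH(x)}\leq\tau_i,\qquad\text{and so}\qquad
|\{y:H(y)\leq H(x)\}|\leq\tau_i\e^{nH(x)}.
\label{eq:count}
\end{equation}

\subsection{Upper Bounds on Reliability and Security}

For a fixed code, put $\widetilde K:=(K_1^nA_1,K_2^nA_2)$ and
\[
\Lambda_i:=\sum_{x:\,\psi_i(xA_i)\neq x}\e^{-nH(x)+n[R_i-H(x)]^+},
\qquad
\zeta:=\log(N_1N_2)-H(\widetilde K|M).
\]
These quantities are nonnegative and do not depend on $p_{X_1X_2}$.

\begin{lemma}\label{lem:fixed}
Every code satisfies $p_{\e,i}\leq\Lambda_i\e^{-nE(R_i|p_{X_i})}$ for
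$i=1,2$, and $\Delta^{(n)}\leq\zeta$.
\end{lemma}

\begin{IEEEproof}
For the first bound, sum \eqref{eq:type} with $P=p_{X_i}$ over the wrongly
decoded $x$, and use $D(P_x\|p_{X_i})\geq E(R_i|p_{X_i})-[R_i-H(x)]^+$. For
the second, write $X:=(X_1^n,X_2^n)$ and
$\widetilde C:=(\widetilde C_1,\widetilde C_2)$. Then
\[
\Delta^{(n)}\MEq{a}H(\widetilde C|M)-H(\widetilde C|M,X)
\MEq{b}H(\widetilde C|M)-H(\widetilde K|M)\leq\zeta.
\]
Step (a) uses the independence of $X$ and $M$. Step (b) holds because
$\widetilde C$ is a translate of $\widetilde K$ once $X$ is given, and $X$ is
independent of $(\widetilde K,M)$.
\end{IEEEproof}

\subsection{Random Coding Arguments}

Let all entries of $A_1$ and $A_2$ be independent and uniform. For $x\neq y$
the vector $(x\ominus y)A_i$ is uniform, so
\begin{equation}
\Pr[xA_i=yA_i]=1/N_i.
\label{eq:collision}
\end{equation}

\begin{lemma}\label{lem:random}
In this ensemble, $\bE[\Lambda_i]\leq|\cX_i|\tau_i^2$ for $i=1,2$. If
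$nR_3\geq1$, then for each fixed $\varphi_{\A}$,
\[
\bE[\zeta]\leq nR_3(\Theta_1+\Theta_2+\Theta_3).
\]
\end{lemma}

\begin{IEEEproof}
A sequence $x$ is wrongly decoded only if $yA_i=xA_i$ for some $y\neq x$ with
$H(y)\leq H(x)$. By \eqref{eq:count}, \eqref{eq:collision} and
\eqref{eq:rate}, this has probability at most
\[
\min\{1,\tau_i\e^{nH(x)}/N_i\}\leq|\cX_i|\tau_i\,\e^{-n[R_i-H(x)]^+}.
\]
Hence
$\bE[\Lambda_i]\leq|\cX_i|\tau_i\sum_x\e^{-nH(x)}\leq|\cX_i|\tau_i^2$.

Next let $k=(k_1,k_2)$ and $k'=(k_1',k_2')$ range over
$\cX_1^n\times\cX_2^n$, and let $a$ range over the values of $M$. By the
definition of conditional entropy,
\[
\zeta=\sum_{a,k}p_{MK_3^n}(a,k)\log Y_{a,k},\qquad
Y_{a,k}:=\sum_{k'}p_{K_3^n|M}(k'|a)\prod_{i=1}^2N_i\one\{k_i'A_i=k_iA_i\}.
\]
Fix $(a,k)$ of positive probability. Put
$T_i:=\e^{nR_i}p_{K_i^n|M}(k_i|a)$ for $i=1,2,3$, where $k_3:=k$. The two
factors of the product are independent. By \eqref{eq:collision} and
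\eqref{eq:rate}, the $i$th has mean at most $1+\e^{nR_i}\one\{k_i'=k_i\}$.
Multiplying out gives $\bE[Y_{a,k}]\leq1+T_1+T_2+T_3$. We also have
$Y_{a,k}\leq N_1N_2\leq\e^{nR_3}$. Thus
\[
\bE[\log Y_{a,k}]\MLeq{a}\min\{nR_3,\ T_1+T_2+T_3\}
\MLeq{b}nR_3\sum_{i=1}^3\min\{1,T_i\}.
\]
Step (a) uses Jensen's inequality and $\log(1+t)\leq t$. Step (b) is clear if
some $T_i\geq1$, and otherwise follows from $nR_3\geq1$. Averaging over
$(a,k)$ finishes the proof.
\end{IEEEproof}

\subsection{Explicit Upper Bound of $\Theta_i$}

Fix $i\in\{1,2,3\}$ and write $K,R,\Theta$ for $K_i,R_i,\Theta_i$. A
subscript $t$ will denote time.

\begin{lemma}\label{lem:single}
Let $r$ be any distribution of $(U,Z,K)$, with $\cU$ finite, such that
$L:=-\E_r[\log p_{ZK}(Z,K)]$ is finite. Then for $(\mu,\alpha)\in[0,1]^2$,
with entropies computed under $r$,
\[
\tilde\Omega^{(\mu,\alpha)}\leq
(1+\alpha\bar\mu)\bigl[L-H(Z)-H(K|U,Z)\bigr]
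+\alpha\mu\bigl[L-H(Z,K|U)\bigr]+\alpha\bar\mu H(K|U).
\]
\end{lemma}

\begin{IEEEproof}
Put $q:=r_{U|Z}\,p_{ZK}$, choosing $r_{U|Z}(\cdot|z)$ arbitrarily if
$r_Z(z)=0$. The support of $q$ contains that of $r$, and
\[
D(r\|q)=\E_r\Bigl[\log\frac{r_Z\,r_{K|UZ}}{p_{ZK}}\Bigr]=L-H(Z)-H(K|U,Z).
\]
Property~\ref{pr:basic}~b) and Jensen's inequality give
\[
\tilde\Omega^{(\mu,\alpha)}
\leq-\log\E_r\Bigl[\frac qr\,\e^{-\alpha\tilde\omega_q}\Bigr]
\leq D(r\|q)+\alpha\E_r[\tilde\omega_q].
\]
It remains to insert the following bounds on the two parts of
$\E_r[\tilde\omega_q]$:
\begin{align*}
\E_r\Bigl[\log\frac{q_{Z|U}}{p_Z}\Bigr]
&\MEq{a}\E_r\Bigl[\log\frac{q_{ZK|U}}{p_{ZK}}\Bigr]
\MLeq{b}\E_r\Bigl[\log\frac{r_{ZK|U}}{p_{ZK}}\Bigr]=L-H(Z,K|U),\\
\E_r\Bigl[\log\frac1{q_{K|U}}\Bigr]
&=H(K|U)+D(r_{K|U}\|q_{K|U}|r_U)\MLeq{c}H(K|U)+D(r\|q).
\end{align*}
Step (a) uses $q_{K|UZ}=p_{K|Z}$. Step (b) is the nonnegativity of
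divergence. Step (c) is the chain rule for $D(r\|q)$ in the order $U,K,Z$.
\end{IEEEproof}

\begin{proposition}\label{pro:Theta}
For every $n\geq1$ and every $\varphi_{\A}\in\FA$, we have
$\Theta\leq\e^{-nG(R_{\A},R|p_{ZK})}$.
\end{proposition}

\begin{IEEEproof}
On the support of $p_{ZK}^n$, define a positive weight $S$ and a probability
distribution $r$ by
\[
S(z^n,k^n):=\min\bigl\{1,\ \e^{nR}p_{K^n|M}(k^n|\varphi_{\A}(z^n))\bigr\},
\qquad r:=p_{ZK}^n\,S/\Theta.
\]
From now on $(Z^n,K^n)$ has law $r$, $M=\varphi_{\A}(Z^n)$, and all entropies
are computed under $r$. The function $p_{K^n|M}$ keeps its original meaning.
Put
\[
U_t:=(M,Z^{t-1},K^{t-1}),\quad L_t:=-\E_r[\log p_{ZK}(Z_t,K_t)],\quad
d:=D(r\|p_{ZK}^n),\quad\theta:=-\log\Theta.
\]
Since $p_{ZK}^n$ is a product and $S\leq1$,
\begin{equation}
\sum_{t=1}^nL_t-H(Z^n,K^n)=d=\theta+\E_r[\log S]\leq\theta.
\label{eq:d}
\end{equation}
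We apply Lemma~\ref{lem:single} to $(U_t,Z_t,K_t)$ for each $t$. The three
terms sum as follows:
\begin{align*}
\sum_t\bigl[L_t-H(Z_t)-H(K_t|U_t,Z_t)\bigr]
&\MLeq{a}\sum_tL_t-H(Z^n)-H(K^n|Z^n)=d,\\
\sum_t\bigl[L_t-H(Z_t,K_t|U_t)\bigr]
&=\sum_tL_t-H(Z^n,K^n|M)\MLeq{b}d+nR_{\A},\\
\sum_tH(K_t|U_t)\leq H(K^n|M)
&\MLeq{c}-\E_r[\log p_{K^n|M}(K^n|M)]\MLeq{d}nR+\theta-d.
\end{align*}
Step (a) uses $H(Z^n)\leq\sum_tH(Z_t)$ and the fact that $(U_t,Z_t)$ is a
function of $(Z^n,K^{t-1})$. Step (b) uses $H(M)\leq nR_{\A}$. Step (c) is
the nonnegativity of divergence. Step (d) uses
$S\leq\e^{nR}p_{K^n|M}(K^n|M)$ and \eqref{eq:d}. Consequently, for every
$(\mu,\alpha)\in[0,1]^2$,
\begin{align*}
n\tilde\Omega^{(\mu,\alpha)}
&\leq(1+\alpha\bar\mu)d+\alpha\mu(d+nR_{\A})+\alpha\bar\mu(nR+\theta-d)\\
&=(1+\alpha\mu)d+\alpha\bar\mu\theta+n\alpha(\mu R_{\A}+\bar\mu R)\\
&\leq(1+\alpha)\theta+n\alpha(\mu R_{\A}+\bar\mu R),
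\end{align*}
where the last line uses $d\leq\theta$. Hence
$\theta\geq nG(R_{\A},R|p_{ZK})$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $\cG_i$ be the set of matrices $A_i$ with
$\Lambda_i\leq2|\cX_i|\tau_i^2$. It depends only on $(\cX_i,n,R_i)$, and
Lemma~\ref{lem:fixed} gives part a). By Lemma~\ref{lem:random} and Markov's
inequality, $\cG_i$ contains at least half of all matrices. Since
$\zeta\geq0$, its mean over $\cG_1\times\cG_2$ is at most four times its mean
over all pairs. By Lemma~\ref{lem:random} and Proposition~\ref{pro:Theta},
the former mean is therefore at most
\[
4nR_3(\Theta_1+\Theta_2+\Theta_3)\leq12nR_3\,\e^{-nG_{\min}}.
\]
Part b) follows, because $\sup_{p_{X_1X_2}}\Delta^{(n)}\leq\zeta$ by
Lemma~\ref{lem:fixed}.
\end{IEEEproof}

\appendix

\subsection{Verification of Example~\ref{ex:order}}

\noindent\underline{\it The Exponents:}
Since $H(X_1)<0.06<R_1$, we have $E(R_1|p_{X_1})>0$. Take
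$(\mu,\alpha)=(1/2,1)$ and $K=K_i$ with $i\in\{1,2,3\}$, so that $K$ is
uniform on $\cX_i$. For every $q\in\cQ$,
\[
\bigl(\E_q[\e^{-\omega_q}]\bigr)^2\leq\E_q[\e^{-2\omega_q}]
\leq\sum_{u,z,k}q_U(u)\,p_{ZK}(z,k)\,q_{K|U}(k|u)=\frac1{|\cX_i|}.
\]
Thus $\Omega^{(1/2,1)}\geq\frac12\log|\cX_i|$, which gives
$F(R_{\A},R_i|p_{ZK_i})\geq(\log|\cX_i|-R_{\A}-R_i)/5$. It follows that
$F_{\min}\geq(\log2)/15>0.046$.

\smallskip
\noindent\underline{\it The Attack:}
Let $\beta:=\Pr[\widetilde C_1=\varphi_1(K_1^n)]$. On this event, sink $1$
outputs $\Psi_1(\varphi_1(K_1^n),K_1^n)$. That variable is independent of
$X_1^n$, so it equals $X_1^n$ with probability at most $0.99^n$. Hence
$\beta\leq p_{\e,1}+0.99^n\leq1/2$.

For a uniformly random map $g:\cX_1^{m_1}\to\{0,1\}$, the probability that
$g(\widetilde C_1)=g(\varphi_1(K_1^n))$ has mean $(1+\beta)/2\leq3/4$. Fix a
map $g$ for which it is at most $3/4$, and let $M:=g(\varphi_1(K_1^n))$. This
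is a one-bit function of $Z^n$, so it is admissible for $n\geq3$.

The adversary can compute $V:=\one\{g(\widetilde C_1)=M\}$. We have
$\Pr[V=1]\leq3/4$, while $V=1$ whenever $X_1^n=0^n$. Therefore
\[
\Delta^{(n)}\geq I(X_1^n;V)
\geq\Pr[X_1^n=0^n]\,D(p_{V|X_1^n=0^n}\|p_V)\geq0.99^n\log(4/3),
\]
which proves \eqref{eq:attack}.

\subsection{Positivity of $G$ under \eqref{eq:outside}}

Let $K=K_i$ and $q\in\tP$. By the convexity of the exponential function,
\[
\E_q[\e^{\tilde\omega_q}]
\leq\E_q\Bigl[\frac{\mu}{p_Z}+\frac{\bar\mu}{q_{K|U}}\Bigr]\leq|\cZ|+|\cX_i|,
\qquad
\E_q[\e^{-\tilde\omega_q}]
\leq\E_q\Bigl[\frac{\mu\,p_Z}{q_{Z|U}}+\bar\mu\Bigr]\leq1.
\]
For $\alpha\in[0,1]$ and real $y$, the power series gives
$\e^{-\alpha y}\leq1-\alpha y+\alpha^2(\e^y+\e^{-y})$. Since
$\E_q[\tilde\omega_q]\geq R^{(\mu)}$ and $-\log s\geq1-s$, we obtain
\[
\tilde\Omega^{(\mu,\alpha)}\geq\alpha R^{(\mu)}-\alpha^2(1+|\cZ|+|\cX_i|).
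\]
Under \eqref{eq:outside}, the numerator in the definition of $G$ is therefore
positive for small $\alpha>0$.

\end{document}
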